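# A Short Proof that Consistency Excludes Diligence in Nontrivial Frameworks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Kummerfeld and Danks's theorem that an estimator cannot be both consistent and diligent if one distribution in its framework is absolutely continuous with respect to another. As in their setting, the data are independent, and identically distributed on each side of a change. The proof moves the change by one datum at a time, and needs no densities, likelihood ratios, or intermediate lemma.

## 1 Notation

We use the setting of Kummerfeld and Danks (2014a), as corrected in their erratum (2014b). Let the *framework* $\mathbf F$ be a set of probability distributions on an arbitrary measurable space, and let $D$ be a metric on $\mathbf F$. Write $D_\delta(A,B)$ when $D(A,B)<\delta$. An *estimator* $M$ maps finite data sequences to members of $\mathbf F$.¹

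Let $X_B^n$ consist of $n$ independent draws from $B$. Square brackets join segments of data, and distinct segments are independent. Let $E_Bf$ be the expectation of $f(x)$ for a single draw $x$ from $B$. Finally, given $M$, $B_1$, $B_2$ and $\delta$, put

$$p(n,m)=P\big(D_\delta(M[X_{B_1}^n,X_{B_2}^m],B_2)\big).$$

This is the chance that $M$ is close to the new distribution after $n$ old data and $m$ new ones.

**Definition:** $A$ is *absolutely continuous* with respect to $B$ if every event of $B$-probability 0 has $A$-probability 0.² That is, whatever is almost sure under $B$ is almost sure under $A$. We write $AC(B)$ for the set of such $A\neq B$.

**Definition:** $\mathbf F$ is *nontrivial* if there are $B_1,B_2\in\mathbf F$ with $B_2\in AC(B_1)$.

**Definition:** $M$ is *consistent* if

$$\forall B\in\mathbf F\ \ \forall\delta>0\quad \lim_{n\to\infty}P\big(D_\delta(M[X_B^n],B)\big)=1.$$

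That is, when nothing changes, the output converges in probability to the truth.

**Definition:** $M$ is *diligent* if

$$\forall B_1\in\mathbf F\ \ \forall\delta>0\ \ \forall B_2\in\mathbf F\setminus\{B_1\}\ \ \exists\varepsilon>0\ \ \exists m\ \ \forall n\quad p(n,m)>\varepsilon.$$

That is, some fixed amount of new data gives $M$ a chance of catching up that stays bounded away from 0, however long the past.

Two basic rules of integration will be used (Rudin 1987, Theorems 1.27, 8.8 and 1.34). By *Tonelli's theorem*, nonnegative quantities may be countably summed, and averaged over independent variables, in any order. By *bounded convergence*, if random variables with values in $[0,1]$ tend to 0 almost surely, then their expectations tend to 0.

> ¹ As the definitions presuppose, the events $D_\delta(M[\,\cdot\,],B)$ are measurable.
>
> ² The erratum's condition can also be read pointwise, for mass functions or for densities with respect to a common measure. That reading implies ours: on a $B$-null event the density of $B$ vanishes almost everywhere, and hence so does that of $A$. The theorem below therefore covers both readings.

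## 2 Theorem: Consistency ⇒ ¬Diligence (in Nontrivial Frameworks)

The idea is that a datum at the point of change can be counted either as the last old datum or as the first new one.

**Theorem:** If $\mathbf F$ is nontrivial, then every consistent estimator for $\mathbf F$ fails to be diligent.

*Proof.* Let $M$ be consistent, take $B_1,B_2\in\mathbf F$ with $B_2\in AC(B_1)$, and set $\delta=D(B_1,B_2)/2>0$. We show by induction that $\liminf_n p(n,m)=0$ for every $m$, which rules out diligence.

The case $m=0$ follows from consistency, since an output within $\delta$ of $B_2$ is not within $\delta$ of $B_1$.

To pass from $m$ to $m+1$, insert a fixed datum $x$ at the point of change:

$$f_n(x)=P\big(D_\delta(M[X_{B_1}^n,\,x,\,X_{B_2}^m],B_2)\big).$$

Drawing $x$ from $B_1$ lengthens the first segment, and drawing it from $B_2$ lengthens the second, so

$$E_{B_1}f_n=p(n+1,m),\qquad E_{B_2}f_n=p(n,m+1).$$

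By the induction hypothesis, there are $n_1<n_2<\cdots$ with $E_{B_1}f_{n_k}\le 2^{-k}$. Then $\sum_k f_{n_k}$ has finite $B_1$-expectation, so $f_{n_k}\to0$ almost surely under $B_1$. By absolute continuity, the same holds under $B_2$. Bounded convergence now gives $p(n_k,m+1)=E_{B_2}f_{n_k}\to0$. ∎

## 3 Comparison: Earlier Arguments

The only earlier treatment of this theorem known to us is Kummerfeld and Danks's. Their erratum introduces a third property, being forced to make *arbitrary errors*. It derives that property from consistency by contraposition, and then shows that diligence negates it.

The derivation (2014b, §A.2) relies on the claim that the laws of $[X_{B_1}^n,X_{B_2}^m]$ and $X_{B_1}^{n+m}$ agree in the limit as $n\to\infty$. This claim does not hold for probabilities of events. If $B_1$ and $B_2$ are coins with biases $1/2$ and $3/4$, and $m\ge1$, then the two laws give "the last toss is heads" probabilities $3/4$ and $1/2$ for every $n$. The proof in §2 needs neither the third property nor this claim.

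The closest argument we know in change detection is that of Ramdas (2026, end of §2). He shows that, under absolute continuity, a bound on worst-case detection delay forces a bound on the mean time to a false alarm. His tool is the standard truncation inequality

$$B_2^{\otimes m}(A)\le K\,B_1^{\otimes m}(A)+B_2^{\otimes m}(L>K),$$

where $A$ is an event, $K>0$, and $L$ is the likelihood ratio of a block of $m$ data. This inequality can also be adapted to prove the present theorem, and briefly so when densities are given. For general distributions, that route requires absolute continuity of the product laws, the Radon–Nikodym theorem to supply $L$, and a level $K$ chosen according to $\varepsilon$. The proof in §2 requires none of these. It applies the definition of absolute continuity directly, to an event concerning one datum.

The individual devices in §2 are classical, and our contribution is only their arrangement into a direct proof. Replacing one variable at a time goes back to Lindeberg (1922). Passing to a summable subsequence is the idea behind the usual proof of the $\varepsilon$–$\delta$ criterion for absolute continuity (Rudin 1987, Theorem 6.11). The transfer of vanishing probabilities from one sequence of laws to another is Le Cam's *contiguity* (see van der Vaart 1998, Chapter 6), although no result of that theory is used.

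## 4 Generalizing the Theorem

The same induction yields a limit in place of the lower limit, for any $\delta$ smaller than the size of the change.

**Corollary:** Let $M$ be consistent, let $B_1,B_2\in\mathbf F$ with $B_2\in AC(B_1)$, and let $0<\delta<D(B_1,B_2)$. Then $\lim_n p(n,m)=0$ for every fixed $m$.

*Proof.* An output within $\delta$ of $B_2$ is more than $D(B_1,B_2)-\delta>0$ away from $B_1$, so consistency gives the case $m=0$. Suppose that $p(n,m)\to0$, but that $p(n,m+1)>\varepsilon>0$ for infinitely many $n$. The indices $n_k$ in §2 can be chosen among these $n$. The argument there gives $p(n_k,m+1)\to0$, a contradiction. ∎

This recovers the erratum's lemma on arbitrary errors. Under the same hypotheses, that lemma asserts that for each $m$ and $\varepsilon>0$ there is some $n$ with $p(n,m)\le\varepsilon$. The Corollary also rules out a weaker virtue than diligence.

**Definition:** $M$ is *intermittently diligent* if it meets the definition of diligence with $\forall n$ replaced by $\exists^\infty n$ ("for infinitely many $n$"). That is, $M$ need only be ready for a change at infinitely many times.

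The chart lists the quantifiers that precede $p(n,m)>\varepsilon$ in this virtue and in two from the erratum, with $\mathcal Q$ abbreviating $\forall B_1\in\mathbf F\ \forall\delta>0\ \forall B_2\in\mathbf F\setminus\{B_1\}\ \exists\varepsilon>0$. In a nontrivial framework, a consistent estimator has none of the three.

| Intermittent Diligence | Diligence | Uniform Diligence |
|:-:|:-:|:-:|
| $\mathcal Q\ \exists m\ \exists^\infty n$ | $\mathcal Q\ \exists m\ \forall n$ | $\exists m\ \mathcal Q\ \forall n$ |
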